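# The Exact Convergence Region of Best-Response Learning in Budgeted α-Fair Kelly Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kelly mechanism, agents receive shares of a divisible resource in proportion to their bids. We determine the α-fair utilities for which synchronous best responses always lead to the Nash equilibrium. With $n$ agents, the bids converge for all valuation weights, budgets, positive minimum bids and initial profiles if and only if
$$\alpha\ \ge\ \max\Big\{\frac13,\ \frac{n-4}{2(n-1)}\Big\}.$$
Above this threshold convergence is linear, with an explicit factor. Below it there are games in which the bids cycle. Earlier guarantees concerned $\alpha\in\{0,1,2\}$.

**Keywords:** Kelly mechanism, α-fair allocation, best-response dynamics, aggregative games, global stability.

## 1 Introduction

Proportional allocation [1] shares a resource using one number from each agent, namely a bid. Preferences over shares are commonly modeled by α-fair utilities [2], which are linear for $\alpha=0$ and logarithmic for $\alpha=1$. The welfare guarantee of Johari and Tsitsiklis [3] concerns the Nash equilibrium (NE) of the bidding game. It is therefore important to know whether agents who see only the previous aggregate bid can reach this equilibrium.

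Mboulou-Moutoubi, Ben Mazziane, De Pellegrini and Altman [4] studied the synchronous best-response dynamic (SBRD). They proved linear convergence for $\alpha\in\{1,2\}$, and for $\alpha=0$ with two agents, provided the minimum bid is large enough relative to the valuations. For example, with $\alpha=2$, identical agents and no reservation, the minimum bid must exceed a quarter of the unconstrained equilibrium bid. They observed convergence numerically for $\alpha\ge1/2$ and left open the analytic description of the region of convergence. Their later paper [5] treats the SBRD for logarithmic utilities, together with no-regret algorithms.

Other work concerns different update rules. For $\alpha=0$ the game is a lottery contest. When agents move one at a time, best responses converge for identical agents and can cycle otherwise [6]. Elkind, Ghosh and Goldberg [7] proved convergence in such contests in continuous time and for small steps. Ghosh [8] recently proved that continuous-time best responses converge in the Kelly mechanism with concave valuations, even at player-specific speeds. These results do not transfer to full synchronous steps, which may overshoot. In Cournot models, overshooting is known to arise from a large number of players [9] and from strong asymmetry between two players [10].

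**Contributions.** We answer the question of [4] for every number of agents. The SBRD converges in all $n$-player games exactly when $\alpha$ is at least a threshold $\alpha_n$, which equals $1/3$ for $n\le10$ and then increases to $1/2$. The minimum bids may be arbitrarily small, and convergence is linear for all $\alpha>\alpha_n$. One case of [4] lies below the threshold, namely $\alpha=0$ with $n=2$. There we improve the constant in the minimum-bid condition from $1/16$ to the optimal $1/36$.

The range $\alpha>1/2$ follows from a standard device, contraction in Thompson's logarithmic metric [11], which is closely related to two-sided scalability in power control [12]. The main work is in the range $\alpha_n\le\alpha\le1/2$. There we use nested sets of iterated best responses, as in the theories of dominance solvability [13, 14] and asynchronous iterations [15]. The new step is an inequality for chords of the best-response curve, which forces these sets to shrink to a point.

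## 2 Problem formulation

We use the model of [4], in which $n\ge2$ agents bid repeatedly for one unit of a resource.

**Bidding and Allocation.** A bid $z_i$ costs $\lambda z_i$, where $\lambda>0$ is the price. Agent $i$ must pay at least $\epsilon_i>0$ and has a budget $c_i\ge\epsilon_i$. Their action set is therefore
$$\mathcal R_i=[\ell_i,u_i],\qquad \ell_i=\epsilon_i/\lambda,\quad u_i=c_i/\lambda .$$
We write $\mathcal R=\prod_i\mathcal R_i$, and $\epsilon=\min_i\ell_i$ for the minimum bid. Given a reservation $\delta\ge0$, the share of agent $i$ is
$$x_i(\mathbf z)=\frac{z_i}{z_i+s_{-i}},\qquad s_{-i}=\delta+\sum_{j\ne i}z_j. \tag{1}$$

**Utility Function.** For $\alpha\ge0$, let $V(x)=x^{1-\alpha}/(1-\alpha)$ if $\alpha\neq1$, and $V(x)=\log x$ if $\alpha=1$. Agent $i$ has a weight $a_i>0$ and the payoff
$$\varphi_i(\mathbf z)=a_iV(x_i(\mathbf z))-\lambda z_i. \tag{2}$$
Any choice of these parameters is called a game $\mathcal G_\alpha$.

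**Definition 1 (Nash Equilibrium).** A profile $\mathbf z^*\in\mathcal R$ is an NE if each $z_i^*$ maximizes $\varphi_i(\cdot,\mathbf z^*_{-i})$ over $\mathcal R_i$.

## 3 Main Results

The payoff $\varphi_i$ is strictly concave in $z_i$. It thus has a unique maximizer $\mathrm{BR}_i(s_{-i})$ in $\mathcal R_i$, and the following dynamic is well defined.

> **Algorithm 1 (SBRD [4]).** Start from $\mathbf z(0)\in\mathcal R$. In round $t\ge1$, all agents simultaneously set $z_i(t)=\mathrm{BR}_i(s_{-i}(t-1))$.

We say that the SBRD *converges linearly with factor* $\theta<1$ if $\|\mathbf z(t)-\mathbf z^*\|_\infty\le C\theta^t$ for all $t$ and all $\mathbf z(0)$. The constant $C$ may depend on the game and on $\theta$.

We do not need a closed form for the best response, because its slope is an explicit function of the resulting share.

**Lemma 1 (Best Response Operator).** *For $s>0$, let $x\in(0,1)$ solve*
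$$a_i\,x^{-\alpha}(1-x)^2=\lambda s, \tag{3}$$
*and put $B_i(s)=sx/(1-x)$. If there is no solution, which happens only for $\alpha=0$ and $s\ge a_i/\lambda$, put $B_i(s)=0$. Then $B_i$ is continuous, and $\mathrm{BR}_i(s)$ is the projection of $B_i(s)$ onto $\mathcal R_i$. Where $B_i>0$, the share $x$ is strictly decreasing in $s$, and*
$$\frac{sB_i'(s)}{B_i(s)}=e_\alpha(x):=1-\frac1{\alpha(1-x)+2x},\qquad B_i'(s)=b_\alpha(x):=\frac{x}{1-x}\,e_\alpha(x). \tag{4}$$
*Every game $\mathcal G_\alpha$ has exactly one NE $\mathbf z^*$.*

Define the threshold and the logarithmic metric by
$$\alpha_n=\max\Big\{\frac13,\frac{n-4}{2(n-1)}\Big\},\qquad d(\mathbf z,\mathbf z')=\max_i\Big|\log\frac{z_i}{z_i'}\Big|. \tag{5}$$

**Theorem 1 (SBRD Convergence Region).** *Fix $n\ge2$ and $\alpha\ge0$. The SBRD converges to the NE in every $n$-player game $\mathcal G_\alpha$, from every initial profile, if and only if $\alpha\ge\alpha_n$. More precisely:*

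1. *For $\alpha>1/2$, we have $d(\mathbf z(t),\mathbf z^*)\le q^t\,d(\mathbf z(0),\mathbf z^*)$, where $q=\max\{1/2,\,|1-1/\alpha|\}<1$.*
2. *For $\alpha_n<\alpha\le1/2$, the SBRD converges linearly with every factor $\theta$ such that $\sqrt{(1-\alpha)/(1-\alpha_n)}<\theta<1$.*
3. *For $\alpha=\alpha_n$, the SBRD converges. It does so linearly, except possibly when $n\ge10$, $\delta=0$ and $a_1=\dots=a_n$ all hold.*
4. *For $\alpha<\alpha_n$, there are games in which the SBRD has an orbit of period $2$ or $4$. Their minimum bids can be taken arbitrarily small and their budgets arbitrarily large.*

Below the threshold, some restriction on the game is thus unavoidable. For $\alpha=0$ and $n=2$, the condition in [4] is $\epsilon>\max(a_1,a_2)/(16\lambda)-\delta$. Our method gives the best constant.

**Proposition 1 (Two Agents with Linear Utilities).** *For $\alpha=0$ and $n=2$, the SBRD converges linearly if $\epsilon\ge\frac1{36}\max(a_1,a_2)/\lambda-\delta$. No constant smaller than $\frac1{36}$ guarantees convergence.*

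The proofs are in the Appendix. The idea is to iterate the best responses on whole intervals of bids, which produces a limiting box. If this box is not a point, each agent accounts for some fraction of its total width, and these fractions sum to one. We bound each fraction in terms of the agent's average share at the two extreme corners of the box. For $\alpha_n\le\alpha\le1$, the bounds force the sum to be less than one.

**Remarks.** (a) The two terms in $\alpha_n$ have different causes. Below $(n-4)/(2(n-1))$, identical agents overshoot together. Below $1/3$, a strong agent and a weak agent chase each other. The theorem says that no other configuration raises the threshold, even far from equilibrium.

(b) The exception in item 3 does occur. Also, with suitable bid intervals, the cycles in item 4 attract an open set of initial profiles. Both facts are shown in Section 6.5.

(c) For $\alpha\ge\alpha_n$, convergence also holds under asynchronous updates with delayed information. It holds as well when the agents have different fairness parameters in $[\alpha_n,1]$. See Section 6.3.

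## 4 Numerical examples

The values in this section are computed from Theorem 1 and involve no simulation.

**Proportional and Minimum Potential Delay Fairness ($\alpha=1,2$).** For all $\alpha\in[2/3,2]$, each round at least halves the logarithmic error. The experiments of [4] use bids in $[10^{-3},4\cdot10^3]$ and start from $z_i(0)=1$, so $d(\mathbf z(0),\mathbf z^*)\le\log4000<8.3$. Twenty rounds then give $d<10^{-5}$, whatever the weights and the number of agents.

**Weak Fairness ($\alpha<1/2$).** For $1/3\le\alpha<1/2$, convergence holds in all games exactly when $n\le(4-2\alpha)/(1-2\alpha)$:

| $\alpha$ | $1/3$ | $0.35$ | $0.4$ | $0.45$ | $0.49$ |
|---|---|---|---|---|---|
| largest $n$ | 10 | 11 | 16 | 31 | 151 |

## 5 Conclusion

For every number of agents, we have identified the fairness parameters under which synchronous best responses always converge in the budgeted Kelly mechanism. In this region the resource owner does not need a large minimum bid to stabilize the auction. Two natural next questions are to bound the constant $C$ explicitly for $\alpha\le1/2$, and to find the corresponding threshold when a budget is shared among several resources.

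## References

1. F. P. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8(1):33–37, 1997.
2. J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8(5):556–567, 2000.
3. R. Johari and J. N. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 29(3):407–435, 2004.
4. C. M. Mboulou-Moutoubi, Y. Ben Mazziane, F. De Pellegrini, and E. Altman. Best-response learning in budgeted α-fair Kelly mechanisms.
5. Y. Ben Mazziane, C.-M. Mboulou Moutoubi, E. Altman, and F. De Pellegrini. Learning in proportional allocation auctions games. arXiv:2603.25303, 2026.
6. A. Ghosh and P. W. Goldberg. Best-response dynamics in lottery contests. arXiv:2305.10881, 2023.
7. E. Elkind, A. Ghosh, and P. W. Goldberg. Continuous-time best-response and related dynamics in Tullock contests with convex costs. arXiv:2402.08541, 2024.
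8. A. Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751, 2026.
9. R. D. Theocharis. On the stability of the Cournot solution on the oligopoly problem. *Review of Economic Studies*, 27(2):133–134, 1960.
10. T. Puu. Chaos in duopoly pricing. *Chaos, Solitons & Fractals*, 1(6):573–581, 1991.
11. A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the AMS*, 14:438–443, 1963.
12. C. W. Sung and K.-K. Leung. A generalized framework for distributed power control in wireless networks. *IEEE Transactions on Information Theory*, 51(7):2625–2635, 2005.
13. H. Moulin. Dominance solvability and Cournot stability. *Mathematical Social Sciences*, 7(1):83–102, 1984.
14. P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58(6):1255–1277, 1990.
15. D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.
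16. R. Cornes and R. Hartley. Asymmetric contests with general technologies. *Economic Theory*, 26:923–946, 2005.

## 6 Appendix: Proof of Theorem 1

### 6.1 Best responses and the case $\alpha>1/2$

*Proof of Lemma 1.* With $Z=z_i+s$ and $x=z_i/Z$, the marginal payoff is
$$\partial_i\varphi_i=\frac{a_ix^{-\alpha}(1-x)^2}{s}-\lambda=\frac{a_ix^{-\alpha}(1-x)}{Z}-\lambda .$$
The left side of (3) has a strictly negative derivative in $x$. This gives the description of $\mathrm{BR}_i$, the continuity of $B_i$, and the monotonicity and smoothness of $x$ as a function of $s$.

Put $r=x/(1-x)$. Differentiating (3) gives $\mathrm d\log s=-(\alpha(1-x)+2x)\,\mathrm d\log r$. Since $B_i(s)=sr$, we obtain (4).

An NE exists by Brouwer's theorem. Uniqueness follows from the usual comparison of shares (cf. [16]). Suppose $\mathbf z\neq\mathbf z'$ are equilibria whose totals, including $\delta$, satisfy $Z\le Z'$. Some agent has $x_i'\ge x_i$ and $z_i'>z_i$. This is clear if $Z=Z'$, and otherwise follows from $\sum_jx'_j=1-\delta/Z'\ge\sum_jx_j$. This agent's marginal payoff is strictly smaller at $\mathbf z'$ than at $\mathbf z$. But it is nonnegative at $\mathbf z'$, since $z_i'>\ell_i$, and nonpositive at $\mathbf z$, since $z_i<u_i$. This is a contradiction. □

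*Proof of item 1.* The number $\alpha(1-x)+2x$ lies between $\alpha$ and $2$, so $|e_\alpha|\le q$. Hence $\log B_i$ is $q$-Lipschitz in $\log s$. Projection onto $\mathcal R_i$ does not increase logarithmic distances. Also $|\log(s_{-i}/s'_{-i})|\le d(\mathbf z,\mathbf z')$, because $\delta\ge0$. One round of the SBRD is therefore a $q$-contraction for $d$. □

### 6.2 Two inequalities

From now on, let
$$N=\max\{n,10\},\qquad \beta=\alpha_n=\frac{N-4}{2(N-1)},\qquad F_\gamma(z,s)=\frac{z^\gamma(z+s)^{2-\gamma}}{s}.$$
By (3), wherever $B_i(s)>0$ we have
$$F_\gamma(B_i(s),s)=\frac{a_i}{\lambda}\,x^{\gamma-\alpha}. \tag{6}$$
In particular, the level curves of $F_\beta$ are the unconstrained best-response curves at the threshold. The next lemma controls their decreasing chords, however long.

**Lemma 2 (Chord Inequality).** *Suppose that $0<m<M$, $0<L-m<U-M$ and $F_\beta(M,L-m)\le F_\beta(m,U-M)$. Put*
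$$w=\frac{M-m}{U-L},\qquad \mu=\frac12\Big(\frac mL+\frac MU\Big).$$
*Then*
$$w\le\mu+\frac6N\Big(\frac1N-\mu\Big), \tag{7}$$
$$w\le\mu+\mu\max\{1-N\mu,\,0\}, \tag{8}$$
*and (7) is strict.*

*Proof.* By homogeneity we may assume $L=1-\tau$ and $U=1+\tau$, with $0<\tau<1$. Let $y=(m+M)/2$, so that $m=y-\tau w$ and $M=y+\tau w$. Both $y$ and $w$ lie in $(0,1)$.

Write $A=\operatorname{artanh}$. This function is increasing. On $[0,1)$ it is strictly convex with $A(0)=0$, hence superadditive, and it satisfies $A(v)\ge v$. Taking logarithms in the hypothesis gives
$$\beta\log\frac Mm+\log\frac{U-M}{L-m}\le(2-\beta)\log\frac{m+U-M}{M+L-m}.$$
After multiplication by $N-1$, this reads
$$(N-4)\,A\Big(\frac{\tau w}y\Big)+2(N-1)\,A\Big(\frac{\tau(1-w)}{1-y}\Big)\le3N\,A\big(\tau(1-2w)\big). \tag{9}$$
Add $6A(0)=0$ to the left side, so that its weights sum to $3N$. The strict form of Jensen's inequality then yields
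$$(N-4)\frac wy+2(N-1)\frac{1-w}{1-y}<3N(1-2w). \tag{10}$$
Equivalently,
$$K(y)(w-y)<6(1-Nw),\qquad K(y):=\frac{N-4}y-\frac{2(N-1)}{1-y}. \tag{11}$$
The function $K$ is strictly decreasing, and $K(1/N)=N(N-6)>0$.

Put $g=w-\mu$. Direct substitution gives
$$g=\frac{w-y}{1-\tau^2},\qquad \frac mL=\mu-\tau g,\qquad\frac MU=\mu+\tau g. \tag{12}$$
The strict form of (7) is equivalent to
$$N(N-6)\,g<6(1-Nw). \tag{13}$$

**Case $g\le0$.** Inequality (8) is immediate, and $g\le w-y\le0$. If $y\ge1/N$, then $N(N-6)g\le K(1/N)(w-y)\le K(y)(w-y)$, so (11) gives (13). If $y<1/N$, then $w<1/N$, and (13) holds because its right side is positive.

**Case $g>0$.** Now $w>y$. We first show that $w<1/N$. If $y\le1/N$, this follows from (11), since $K(y)>0$. If $y>1/N$, the left side of (10) exceeds $N-4+2N(1-w)$, and (10) again gives $Nw<1$. Thus $0<\mu<w<1/N$.

By (12),
$$\frac Mm=\frac UL\cdot\frac{\mu+\tau g}{\mu-\tau g},\qquad \frac{U-M}{L-m}=\frac UL\cdot\frac{1-\mu-\tau g}{1-\mu+\tau g}.$$
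So (9) can be rewritten as
$$(N-4)\,A\Big(\frac{\tau g}\mu\Big)-2(N-1)\,A\Big(\frac{\tau g}{1-\mu}\Big)\le\Psi(w), \tag{14}$$
where $\Psi(v):=3N\,A(\tau(1-2v))-(3N-6)A(\tau)$.

*Proof of (8).* By superadditivity,
$$\Psi(\mu)-\Psi(w)\ge3N\,A(2\tau g)\ge2(N-1)\,A\Big(\frac{\tau g}{1-\mu}\Big).$$
Since $1-2\mu=(1-\frac2N)+\frac2N(1-N\mu)$, convexity gives $\Psi(\mu)\le6A(\tau(1-N\mu))$. Combining these bounds with (14), we get
$$(N-4)\,A(\tau g/\mu)\le6A(\tau(1-N\mu)).$$
As $N-4\ge6$, it follows that $g/\mu\le1-N\mu$, which is (8).

*Proof of (13).* We have $\mu/(1-\mu)<1/(N-1)$, so convexity gives $A(\tau g/(1-\mu))\le A(\tau g/\mu)/(N-1)$. Hence (14) implies
$$\Psi(w)\ge(N-6)\,A(\tau g/\mu)>(N-6)\,\tau g/w.$$
With $\xi=Nw\in(0,1)$, it is therefore enough to prove
$$\frac{\Psi(w)}6\le\tau\,\frac{1-\xi}{\xi}=\tau(1-\xi)+\tau\,\frac{(1-\xi)^2}{\xi}. \tag{15}$$
The power series of $A$ gives
$$\frac{\Psi(w)}6=\sum_{k\text{ odd}}\frac{\tau^k}{k}P_k,\qquad P_k=1-\frac N2\big(1-(1-2w)^k\big)\le1.$$
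The first term is $\tau(1-\xi)$. From $(1-2w)^k\le1/(1+2kw)$ and $N\ge10$ we obtain
$$P_k\le1-\frac{k\xi}{1+k\xi/5},$$
so $P_k\le0$ whenever $k\xi\ge5/4$.

If $\xi\ge5/12$, all terms with $k\ge3$ are nonpositive, and (15) follows. If $\xi<5/12$, fewer than $5/(8\xi)$ of these terms are positive, and each is at most $\tau/3$. Their sum is at most $5\tau/(24\xi)$. Since $5/24<(7/12)^2<(1-\xi)^2$, (15) follows again. □

**Lemma 3 (Summation).** *Let $I,J$ be disjoint sets with $|I|+|J|\le N$. For $i\in I\cup J$, let $w_i\ge0$ and $\mu_i\in(0,1)$, with $\sum_i\mu_i\le1$. Suppose that $w_i\le\mu_i^2$ for $i\in I$, and that $(w_j,\mu_j)$ satisfies (7) and (8) for $j\in J$. Then $\sum_iw_i\le1$. Equality requires that $|J|=N$ and that (7) is an equality for every $j\in J$.*

*Proof.* If $J=\emptyset$, then $\sum w_i\le\sum\mu_i^2<1$. If $I=\emptyset$, summing (7) gives
$$\sum w_j\le\Big(1-\frac6N\Big)\sum\mu_j+\frac{6|J|}{N^2}\le1,$$
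and equality requires the stated conditions.

Suppose both sets are nonempty, so that $|J|\le N-1$. Let $\nu=\sum_J\mu_j\in(0,1)$ and $G=\sum_J(w_j-\mu_j)$. Then
$$\sum_iw_i\le(1-\nu)^2+\nu+G=1-\nu(1-\nu)+G.$$
It remains to show that $G<\nu(1-\nu)$.

If $\nu\ge1/2$, then (7), $2(1-\nu)\le1$ and $N\ge10$ give
$$G\le\frac6N\Big(1-\nu-\frac1N\Big)\le\frac6N\Big(1-\frac2N\Big)(1-\nu)\le\frac{12}{25}(1-\nu)<\nu(1-\nu).$$

If $\nu<1/2$, let $J'=\{j\in J:\mu_j<1/N\}$ and $\nu'=\sum_{J'}\mu_j\le\nu$. When $J'$ is empty, (8) gives $G\le0$. Otherwise, (8) and the Cauchy–Schwarz inequality give
$$G\le\nu'-\frac{N}{|J'|}\nu'^2<\nu'(1-\nu')\le\nu(1-\nu).\qquad\square$$

### 6.3 Global convergence for $\alpha_n\le\alpha\le1$

Let $Q_0=\mathcal R$ and
$$Q_{t+1}=\prod_i\{\mathrm{BR}_i(s_{-i}):\mathbf z\in Q_t\}.$$
These are nested compact boxes. Each contains $\mathbf z^*$, and every trajectory satisfies $\mathbf z(t)\in Q_t$. We show that their intersection $Q=\prod_i[m_i,M_i]$ is a single point. This gives convergence, uniformly in $\mathbf z(0)$.

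Put $L=\delta+\sum_im_i$ and $U=\delta+\sum_iM_i$. By continuity and compactness,
$$[m_i,M_i]=\mathrm{BR}_i(S_i),\qquad S_i:=[L-m_i,\;U-M_i]. \tag{16}$$
Suppose that $U>L$. Call agent $i$ *active* if $m_i<M_i$, and for active agents set
$$w_i=\frac{M_i-m_i}{U-L},\qquad\mu_i=\frac12\Big(\frac{m_i}L+\frac{M_i}U\Big)\in(0,1).$$
Then $\sum w_i=1$ and $\sum\mu_i\le1$.

Fix an active agent and drop the index. The points of $(m,M)$ are interior to the agent's action set, so by (16) they belong to $B(S)$. Since $B(S)$ is closed, there are $s_m,s_M\in S$ with $B(s_m)=m$ and $B(s_M)=M$. Fix such a pair. Call the agent *rising* if $s_m<s_M$, and *falling* otherwise.

**Rising agents.** As $\alpha\le1$, identity (6) shows that $F_1(B(s),s)$ is nonincreasing in $s$. Also, $F_1(z,s)=z+z^2/s$ is decreasing in $s$. Hence
$$\frac{MU}{U-M}=F_1(M,U-M)\le F_1(M,s_M)\le F_1(m,s_m)\le F_1(m,L-m)=\frac{mL}{L-m}.$$
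Taking reciprocals gives $\frac1m-\frac1M\le\frac1L-\frac1U$. Therefore
$$w\le\frac mL\cdot\frac MU\le\mu^2. \tag{17}$$

**Falling agents.** As $\alpha\ge\beta$, identity (6) shows that $F_\beta(B(s),s)$ is nondecreasing in $s$. Since $F_\beta$ is strictly increasing in its first argument,
$$F_\beta(m,s_M)<F_\beta(M,s_M)\le F_\beta(m,s_m).$$
The derivative of $F_\beta(m,\cdot)$ at $s$ has the sign of $(1-\beta)s-m$, so this function first decreases and then increases. Since $s_M<s_m$, the last display places $s_m$ on the increasing part. Consequently
$$F_\beta(M,s_M)\le F_\beta(m,U-M).$$

Put $L'=s_M+m\ge L$. We have $0<L'-m<U-M$, so Lemma 2 applies to $(m,M,L',U)$. The corresponding quantities satisfy $w'\ge w$ and $\mu'\le\mu$. The right sides of (7) and (8) are increasing in $\mu$. Thus $(w,\mu)$ satisfies (8), and it satisfies (7) strictly.

Now apply Lemma 3, with $I$ the rising agents and $J$ the falling agents. It gives $\sum w_i<1$, a contradiction. Hence $Q=\{\mathbf z^*\}$. □

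*Proof of Remark (c).* The argument above uses only that each agent's own fairness parameter lies in $[\beta,1]$, so the parameters may differ. For a common $\alpha>1$ we also have $Q=\{\mathbf z^*\}$, since by Section 6.1 the $d$-diameter of $Q_t$ shrinks by the factor $q$ at each step.

Now suppose that each agent updates infinitely often, responding to past bids whose time stamps tend to infinity. If the profile eventually stays in $Q_k$, then all sufficiently late updates respond to profiles in $Q_k$, because $Q_k$ is a box. The profile therefore eventually stays in $Q_{k+1}$. By induction it converges to $\mathbf z^*$. □

### 6.4 The rate in items 2 and 3

Let $x_i$ and $s_i^*$ be the share and the opposing aggregate of agent $i$ at $\mathbf z^*$. Among the agents with $B_i(s_i^*)=z_i^*$, let $I$ consist of those with $b_\alpha(x_i)>0$, and $J$ of those with $b_\alpha(x_i)<0$. Put $k_i=|b_\alpha(x_i)|$ on $I\cup J$, and $k_i=0$ elsewhere.

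If $B_i(s_i^*)\ne z_i^*$, then $\mathrm{BR}_i$ is constant near $s_i^*$. Thus, for every agent,
$$|\mathrm{BR}_i(s)-z_i^*|\le(k_i+o(1))\,|s-s_i^*|\qquad(s\to s_i^*).$$
It suffices to find weights $\pi_i>0$ and a number $\theta_0<1$ such that
$$k_i\sum_{j\ne i}\pi_j\le\theta_0\,\pi_i\qquad\text{for all }i. \tag{18}$$
Indeed, fix $\theta\in(\theta_0,1)$ and use the norm $\max_i|v_i|/\pi_i$. In a small ball around $\mathbf z^*$, each round multiplies the error by at most $\theta$. By Section 6.3, some $Q_t$ lies in this ball, so convergence is linear with factor $\theta$.

**Comparison with the threshold.** Put $\rho=(1-\alpha)/(1-\beta)\in[3/4,1]$. With $r=x/(1-x)$, formula (4) becomes
$$-b_\alpha(x)=\frac{r(1-\alpha-r)}{\alpha+2r}.$$
For $0<r<1-\alpha$ we have $(1-\alpha-r)/(1-\beta-r)\le\rho$. Hence, for $i\in J$,
$$k_i\le\rho\,\hat k_i,\qquad\text{where }\hat k_i:=-b_\beta(x_i)>0.$$
Set $\hat k_i=k_i$ for $i\notin J$, and let $h_i=\hat k_i/(1+\hat k_i)$. We check the hypotheses of Lemma 3 for the pairs $(h_i,x_i)$.

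For $i\in I$, we have $k_i\le b_1(x_i)=x_i^2/(1-x_i^2)$, so $h_i\le x_i^2$.

For $i\in J$, take a curve $B$ from Lemma 1 with fairness parameter $\beta$, and a point $s$ at which its share is $x_i$. For $s'<s$ close to $s$, apply Lemma 2 to
$$m=B(s),\qquad M=B(s'),\qquad L=s'+m,\qquad U=s+M.$$
As $s'\to s$, we have $w\to h_i$, while $\mu$ and $y=(m+M)/(L+U)$ tend to $x_i$. Thus $(h_i,x_i)$ satisfies (7) and (8), and (11) gives
$$K(x_i)(h_i-x_i)\le6(1-Nh_i).$$
If (7) is an equality, then $6(1-Nh_i)=K(1/N)(h_i-x_i)$ and $h_i-x_i=\frac6N(\frac1N-x_i)$. The last display then gives $(K(x_i)-K(1/N))(1/N-x_i)\le0$, which forces $x_i=1/N$.

Lemma 3 now yields $\sum_ih_i\le1$. In case of equality, we have $n=N$, and all agents lie in $J$ and have share $1/n$. Then $\delta=0$, and by (3) all weights $a_i$ are equal. In every case the numbers
$$\omega_i=h_i+\frac1n\Big(1-\sum_jh_j\Big)$$
are positive, sum to one, and satisfy
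$$\hat k_i(1-\omega_i)\le\omega_i. \tag{19}$$
These inequalities are all strict if $\sum_jh_j<1$.

**Item 3.** Outside the stated exception, (19) is strict. So (18) holds with $\pi=\omega$ and some $\theta_0<1$.

**Item 2.** Here $\rho<1$. Choose $\sigma\in(0,1)$ with $2^{-\sigma}=\sqrt\rho$, and put $\pi_i=\omega_i^{1-\sigma}(z_i^*)^\sigma$. Hölder's inequality and (19) give
$$\hat k_i\sum_{j\ne i}\pi_j\le\big(\hat k_i(1-\omega_i)\big)^{1-\sigma}\big(\hat k_is_i^*\big)^\sigma\le\Big(\frac{\hat k_is_i^*}{z_i^*}\Big)^{\sigma}\pi_i .$$
For $i\in I$, the last ratio is $e_\alpha(x_i)\le1/2$. For $i\in J$, it is $|e_\beta(x_i)|\le1/\beta-1\le2$, and $k_i\le\rho\hat k_i$. Since $2^{-\sigma}=\rho\,2^\sigma=\sqrt\rho$, inequality (18) holds with $\theta_0=\sqrt\rho$. □

### 6.5 Cycles for $\alpha<\alpha_n$

We use an elementary fact. Let $f$ be a continuous self-map of $[\ell,u]$ whose only fixed point $v^*$ is interior and satisfies $f'(v^*)<-1$. Then $f(f(v))<v$ just below $v^*$, while $f(f(\ell))\ge\ell$. So $f$ has a point of period two.

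If $\alpha<\alpha_n$, at least one of the following cases applies.

**Case 1: $\alpha<(n-4)/(2(n-1))$.** Take $\delta=0$ and any common interval $[\ell,u]$ with $0<\ell<1/n<u$. Choose equal weights so that (3) holds at the profile $z_i^*=1/n$. On symmetric profiles the SBRD is the map $f(v)=\mathrm{BR}_1((n-1)v)$. Its fixed points give equilibria, so it has only one. By (4),
$$f'(1/n)=1-\frac{n}{\alpha(n-1)+2}<-1.$$
The SBRD therefore has an orbit of period two.

**Case 2: $\alpha<1/3$.** As $x\downarrow0$,
$$b_\alpha(1-x)\,b_\alpha(x)=e_\alpha(1-x)\,e_\alpha(x)\longrightarrow\frac12\Big(1-\frac1\alpha\Big)<-1,$$
where the limit is $-\infty$ if $\alpha=0$. Fix $x<1/2$ for which the product is below $-1$.

Take $\delta=0$, a common interval $[\ell,u]$ with $0<\ell<x$ and $u>1$, and the profile $\mathbf z^*=(1-x,x,\ell,\dots,\ell)$. For all small $\ell$, its first two shares satisfy $b_\alpha(x_1)b_\alpha(x_2)<-1$. Choose $a_1,a_2$ so that (3) holds at $\mathbf z^*$ for these two agents. For $i\ge3$, choose $a_i$ so small that $\partial_i\varphi_i<0$ on the compact set $\mathcal R$. These agents always bid $\ell$.

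Let $\delta'=\delta+(n-2)\ell$, and define
$$\chi(v)=\mathrm{BR}_2(\delta'+v),\qquad f(v)=\mathrm{BR}_1(\delta'+\chi(v)).$$
Fixed points of $f$ give equilibria, so $z_1^*$ is the only one. Moreover $f'(z_1^*)=b_\alpha(x_1)b_\alpha(x_2)<-1$. Hence there are $v\ne v'$ with $f(v)=v'$ and $f(v')=v$. The first two bids then follow the orbit
$$(v,\chi(v))\to(v',\chi(v))\to(v',\chi(v'))\to(v,\chi(v'))\to(v,\chi(v)),$$
which has period four. This proves item 4 and completes the proof of Theorem 1. □

*Proof of Remark (b).* For $n\ge10$ and $\alpha=\alpha_n$, the map $f$ of Case 1 has derivative $-1$ at $1/n$. By continuity and the uniform convergence of Section 6.3, an orbit that starts close enough to $1/n$ stays in a neighborhood where $f$ is injective. If it does not start at $1/n$, it never reaches this point, and the ratio of successive absolute errors tends to $1$. Convergence is then not linear.

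To obtain attracting cycles, shrink the intervals in Case 1 to $[1/n-\eta,\,1/n+\eta]$. In Case 2, give agents $i=1,2$ the intervals $[z_i^*-\eta\pi_i,\,z_i^*+\eta\pi_i]$, where $\pi_1,\pi_2>0$ satisfy $|b_\alpha(x_1)|\pi_2>\pi_1$ and $|b_\alpha(x_2)|\pi_1>\pi_2$. Consider the two symmetric corners in Case 1, and the four corners for agents 1 and 2 in Case 2. For small $\eta$, the unconstrained responses at these corners lie strictly outside the intervals, and the signs of the slopes show that the corners are permuted cyclically. By continuity, a neighborhood in $\mathcal R$ of each corner is mapped to the next corner. □

### 6.6 Proof of Proposition 1

Under the hypothesis, every feasible aggregate satisfies $s\ge a_i/(36\lambda)$. Wherever $B_i(s)>0$, equation (3) gives $x\le5/6$, and so
$$B_i'(s)=b_0(x)=\frac{2x-1}{2(1-x)}\in\Big(-\frac12,\,2\Big].$$

Form the box $Q$ of Section 6.3 and put $\Delta_i=M_i-m_i$. If one agent is active, then by (16) both are. Since $B_i>0$ between $s_m$ and $s_M$, the mean value theorem gives $\Delta_i\le2\Delta_j$ for $\{i,j\}=\{1,2\}$. It also gives $\Delta_i<\Delta_j/2$ if $i$ is falling. Hence neither agent is falling. The proof of (17) used only $\alpha\le1$, so $1=w_1+w_2\le\mu_1^2+\mu_2^2<1$. This contradiction shows that $Q=\{\mathbf z^*\}$.

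Define $k_1,k_2$ as in Section 6.4. If both agents lie in $I$, then $k_1k_2\le e_0(x_1)e_0(x_2)\le1/4$, because $x_1+x_2\le1$. Otherwise one of the two numbers is below $1/2$ and the other is at most $2$. In both cases $k_1k_2<1$, so (18) has a solution with $\theta_0<1$. Convergence is therefore linear.

For optimality, let $0<\kappa<1/36$. Choose $x_1\in(5/6,1)$ with $(1-x_1)^2>\kappa$, so that $b_0(x_1)>2$. Then choose $x_2>0$ so small that
$$b_0(x_1)b_0(x_2)<-1\qquad\text{and}\qquad(1-x_1)(1-x_1-x_2)>\kappa.$$
Set $\delta=1-x_1-x_2$ and $a_i=\lambda/(1-x_i)$, and take bid intervals whose interiors contain $z_i^*=x_i$. Then $\delta>\kappa\max(a_1,a_2)/\lambda$, so the condition with constant $\kappa$ holds for every $\epsilon>0$. Yet the argument of Case 2 in Section 6.5, with $\delta'=\delta$, gives an orbit of period four. □
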